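\documentclass[11pt,journal,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\def\W{\mathbf{W}}
\def\F{\mathbb{F}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\bin}{bin}

\begin{document}
\title{CUR Decompositions, Common Neighbors, and a Short Proof of the Similarity Matrix Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Aldroubi, Hamm, Koku, and Sekmen that any exact CUR decomposition $\W=CU^\dagger R$ of generic data from independent subspaces yields a similarity matrix. Their matrix is $Q^{d_{\max}}$, where $Q$ is the binary or absolute value version of the Gram matrix of $U^\dagger R$, and $d_{\max}$ is the largest dimension of the subspaces. The proof rests on the fact that $U^\dagger R$ is a submatrix of its own Gram matrix. It is self-contained and needs no results on connectivity or diameters of graphs. It also gives more: the exponent $d_{\max}$ may be replaced by $2$, which is best possible.
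\end{abstract}

\section{Introduction}

This note concerns one matrix which plays two roles. A CUR decomposition writes a data matrix as $\W=CU^\dagger R$, where $C$ holds some of its columns, $R$ some of its rows, and $U$ the entries common to both. The matrix $Y=U^\dagger R$ lists the coefficients which express the data in terms of the chosen columns. It also lists inner products between its own columns. Taken together, these two roles give a quick explanation of why CUR decompositions cluster subspace data.

In subspace clustering, the columns of $\W$ lie in a union of unknown subspaces $S_1,\dots,S_M$, and the task is to decide which columns share a subspace. The standard example is motion segmentation, in which the trajectories of points on one rigid body span a subspace of small dimension \cite{CK}. The task is solved once one has a \emph{similarity matrix}, whose nonzero entries mark exactly the pairs of columns which belong together.

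Many constructions give matrices which vanish between clusters when the subspaces are independent. Among them are the shape interaction matrix \cite{CK}, Low-Rank Representation \cite{LRR}, and least squares regression \cite{LSR}. Whether each cluster holds together is a separate question, and for sparse representations the answer can be negative \cite{NH}. Aldroubi, Sekmen, Koku, and Cakmak \cite{ASKC} answered it for factorizations through a basis, by bounding the diameter of a graph and taking a matrix power. Decompositions with invertible $U$ were treated in \cite{SAK}, and Aldroubi, Hamm, Koku, and Sekmen \cite[Theorem 2]{AHKS} obtained the result for all exact CUR decompositions. Theirs is the only proof of that theorem known to us; the later accounts \cite{HHstab,AH} quote it with the same exponent $d_{\max}$.

\subsection{Paper Contributions}

\begin{itemize}
\item We prove \cite[Theorem 2]{AHKS} in full generality. The original proof shows that genericity and independence survive row selection (Lemmas 2 and 3 there), puts $Y$ in block diagonal form by a minimal norm argument (Theorem 3), finds the rank of each block and shows that its columns are generic, and then uses two lemmas on graph diameter (Lemmas 4 and 5). Here these steps are replaced by a one-line identity, a sum of squares, and a count which shows that two sets intersect.

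\item The same argument shows that $Q^2$ is a similarity matrix, so the dimensions of the subspaces need not be known. To our knowledge this is new. An example shows that the diameter bound used in \cite{ASKC,AHKS} cannot be improved to give it.
\end{itemize}

\subsection{Layout}

Sections \ref{SECPrelim} and \ref{SECCUR} fix the setting and recall the CUR decomposition. The theorem is stated in Section \ref{SECMain}, and Section \ref{SECCases} discusses special cases and sharpness. The proof occupies Section \ref{SECProofs}.

\section{Preliminaries}\label{SECPrelim}

\subsection{Definitions and Basic Facts}

Let $\F$ be $\mathbb{R}$ or $\mathbb{C}$, and let $[n]=\{1,\dots,n\}$. We write $A(I,J)$ for the submatrix of $A$ with rows in $I$ and columns in $J$, a colon standing for all indices, and $v(I)$ for the restriction of a vector to $I$. The Moore--Penrose pseudoinverse enters the proof only through
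\[
AA^\dagger A=A,\qquad A^\dagger AA^\dagger=A^\dagger,\qquad (A^\dagger A)^*=A^\dagger A.
\]
The matrix $\abs(A)$ has entries $|A(a,b)|$, and $\bin(A)$ is obtained by changing each nonzero entry of $A$ to $1$. The following notions are those of \cite{AHKS}.

\begin{definition}[Independent Subspaces]
Nonzero subspaces $S_1,\dots,S_M$ of $\F^m$ are \emph{independent} if their sum is direct.
\end{definition}

\begin{definition}[Generic Data]
A family of vectors in a $d$-dimensional subspace $S$ is \emph{generic} if it has more than $d$ members and any $d$ of them are a basis of $S$.
\end{definition}

\begin{definition}[Similarity Matrix]
A \emph{similarity matrix} for data $w_1,\dots,w_n$ from a union of subspaces is a symmetric $n\times n$ matrix whose $(a,b)$ entry is nonzero exactly when $w_a$ and $w_b$ come from the same subspace.
\end{definition}

\subsection{Assumptions}\label{SECAssumptions}

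The columns of $\W=[w_1\cdots w_n]\in\F^{m\times n}$ lie in the union of independent subspaces $S_1,\dots,S_M$, and those in $S_i$ are generic for $S_i$. We put $d_{\max}=\max_i\dim S_i$. Generic vectors are nonzero, so the sets $K_i=\{j:w_j\in S_i\}$ partition $[n]$. We call these sets the \emph{clusters}.

\section{CUR Decomposition}\label{SECCUR}

The exact decomposition is the following \cite[Theorem 1]{AHKS}.

\begin{theorem}\label{THMCUR}
Let $A\in\F^{m\times n}$, $I\subset[m]$, and $J\subset[n]$, and put $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. If $\rank U=\rank A$, then $A=CU^\dagger R$.
\end{theorem}

\begin{proof}
The matrices $U$, $C$, and $A$ have equal rank. Hence $A=CX$ for some $X$, so that $R=UX$, and the inclusion $\ker C\subset\ker U$ is an equality. Thus $UU^\dagger U=U$ gives $CU^\dagger U=C$, and $CU^\dagger R=CU^\dagger UX=A$.
\end{proof}

The argument is standard. For the equality of kernels and the history of the decomposition, see \cite[Lemma 5.1 and Section 7]{HHpersp}.

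\section{Subspace Clustering via CUR Decomposition}\label{SECMain}

The case $p=d_{\max}$ of the next statement is \cite[Theorem 2]{AHKS}.

\begin{theorem}\label{THMMain}
Let $\W$ satisfy the assumptions of Section \ref{SECAssumptions}, and let $\W=CU^\dagger R$ be any decomposition as in Theorem \ref{THMCUR}, with row set $I$ and column set $J$. Put $Y=U^\dagger R$ and $G=Y^*Y$, and let $Q$ be $\abs(G)$ or $\bin(G)$. Then $Q^p$ is a similarity matrix for $\W$ for every integer $p\geq\min\{2,d_{\max}\}$.
\end{theorem}

What drives the proof is that $Y$ sits inside $G$. We index the rows of $Y$ by $J$.

\begin{lemma}\label{LEMKey}
In the setting of Theorem \ref{THMMain}, $G(J,:)=Y$. Consequently,
\begin{equation}\label{EQExpand}
w_a=\sum_{j\in J}G(j,a)\,w_j\qquad\text{for every }a\in[n].
\end{equation}
\end{lemma}

Call $j$ a \emph{neighbor} of $a$ if $G(a,j)\neq0$. In a cluster of dimension $d$, genericity allows each index at most $d-1$ non-neighbors. On the other hand, \eqref{EQExpand} is a linear relation among the neighbors of $a$, so there are many of them unless the relation is trivial. These two counts will force any two indices of a cluster to have a common neighbor.

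\section{Special Cases}\label{SECCases}

\subsection{Shape Interaction Matrix}

If $\W$ has rank $r$ and compact singular value decomposition $U_r\Sigma_rV_r^*$, its shape interaction matrix \cite{CK} is $V_rV_r^*$. The following sharpens \cite[Corollary 4]{AHKS}.

\begin{corollary}\label{CORSIM}
Under the assumptions of Section \ref{SECAssumptions}, the matrix squares $\abs(V_rV_r^*)^2$ and $\bin(V_rV_r^*)^2$ are similarity matrices for $\W$.
\end{corollary}

\subsection{Skeleton Decomposition}

The exponent $2$ is needed even when $U$ is invertible. For $d\geq2$, take the generic data
\[
\W=[\,e_1\quad\cdots\quad e_d\quad e_1+\dots+e_d\,]
\]
in the single subspace $\F^d$, with $I=J=[d]$. Then $Y=\W$ and $Q(1,2)=0$, so $Q$ is not a similarity matrix. Thus the bound on $p$ in Theorem \ref{THMMain} is sharp.

\subsection{Basis Framework of \cite{ASKC}}

In \cite[Theorem 2]{ASKC}, one factors $\W=BP$, where the columns of $B$ lie in $\bigcup_i S_i$ and are a basis for the column space of $\W$, and concludes that $\abs(P^*P)^{d_{\max}}$ is a similarity matrix. There the exponent cannot be lowered. For $d\geq2$, let $B$ be the $d\times d$ identity and
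\[
\W=P=[\,e_1\quad e_2-e_1\quad\cdots\quad e_d-e_{d-1}\quad -e_d\,].
\]
The kernel of $\W$ is spanned by the all-ones vector, so the data is generic for $\F^d$. But $P^*P$ is tridiagonal, so the $(1,d+1)$ entry of $\abs(P^*P)^p$ is zero for $p<d$. Hence an argument which uses only the genericity of the coefficient vectors, as the diameter bound does, cannot reach the exponent $2$ in general. (Theorem \ref{THMMain} does not apply to the enlarged matrix $[\W\;\,B]$, which has a repeated column and is not generic.)

\section{Proofs}\label{SECProofs}

\subsection{Proof of Lemma \ref{LEMKey}}

Since $R(:,J)=U$, the matrix $Y(:,J)=U^\dagger U$ is Hermitian. Therefore
\[
G(J,:)=Y(:,J)^*\,Y=U^\dagger UU^\dagger R=Y,
\]
and \eqref{EQExpand} is column $a$ of the equation $\W=CY$.\hfill\qed

\subsection{Proof of Theorem \ref{THMMain}}

Let $y_a$ be column $a$ of $Y$, and let $N(a)=\{j:G(a,j)\neq0\}$ be the set of neighbors of $a$. As $G$ is Hermitian, $G(j,a)=0$ for $j\notin N(a)$. Since $Cy_a=w_a\neq0$, we have $G(a,a)=\|y_a\|^2>0$, so $a\in N(a)$. The linear functional $f_a(v)=y_a^*U^\dagger v(I)$ on $\F^m$ satisfies
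\[
f_a(w_j)=G(a,j)\qquad\text{for every }j\in[n].
\]
Below, $K$ is an arbitrary cluster, $S$ is its subspace, and $d=\dim S$.

\medskip
\noindent\emph{Step 1: Indices in different clusters are not neighbors.}
Let $a\notin K$. By independence, the terms of \eqref{EQExpand} with $j\in K$ sum to zero. Applying $f_a$ to their sum gives
\[
\sum_{j\in J\cap K}|G(j,a)|^2=0.
\]
By Lemma \ref{LEMKey}, this says that $y_a$ vanishes on $J\cap K$. So columns of $Y$ from different clusters have disjoint supports, and are orthogonal.

It now follows from \eqref{EQExpand} that the $w_j$ with $j\in J\cap K$ span $S$. In particular, $|J\cap K|\geq d$.

\medskip
\noindent\emph{Step 2: If $a\in K$, then $N(a)$ meets every $T\subset K$ with $|T|\geq d$.}
The $w_j$ with $j\in T$ span $S$, and $f_a(w_a)\neq0$, so $f_a$ cannot vanish on all of them.

\medskip
\noindent\emph{Step 3: Any $a,b\in K$ have a common neighbor.}
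Both $N(a)$ and $N(b)$ lie in $K$. If either has at least $d$ elements, it meets the other by Step 2. Otherwise, the vectors indexed by $N(a)$ are linearly independent by genericity. They include $w_a$, so comparing coefficients in \eqref{EQExpand} gives $N(a)\cap J=\{a\}$. Likewise, $N(b)\cap J=\{b\}$.

Since $|K|>d$, Step 2 gives some $c\in N(b)$ in $K\setminus\{b\}$, and then $c\notin J$. The set
\[
\big((J\cap K)\setminus\{a\}\big)\cup\{c\}
\]
therefore has at least $d$ elements. By Step 2 it meets $N(a)$, and it can do so only at $c$. Thus $c\in N(a)\cap N(b)$.

\medskip
\noindent\emph{Conclusion.}
The matrix $Q$ is symmetric and nonnegative, and it vanishes between clusters by Step 1. The same is then true of its powers. If $a,b\in K$ and $p\geq2$, a common neighbor $c$ gives
\[
Q^p(a,b)\geq Q(a,a)^{p-2}\,Q(a,c)\,Q(c,b)>0.
\]
If $p=d_{\max}=1$, then Step 2 with $T=\{b\}$ gives $Q(a,b)>0$.\hfill\qed

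\subsection{Proof of Corollary \ref{CORSIM}}

Take $I=[m]$ and $J=[n]$. Then $Y=\W^\dagger\W=V_rV_r^*$ is an orthogonal projection, so $G=Y$. Apply Theorem \ref{THMMain} with $p=2$.\hfill\qed

\section{Concluding Remarks}

Two parts of the proof have clear precedents. The conclusion of Step 1 is the block structure of \cite[Theorem 3]{AHKS}, which for $J=[n]$ goes back to Costeira and Kanade \cite{CK}; here it is derived directly from Lemma \ref{LEMKey}. Step 2 is the familiar fact that a hyperplane contains at most $d-1$ members of a generic family. It is basic to the theory of maximum distance separable codes, and to the work of Lov\'asz, Saks, and Schrijver \cite{LSS} relating orthogonal representations in general position to connectivity. What is added here is the use of the identity $G(J,:)=Y$, which both separates the clusters and supplies the common neighbor in Step 3.

Like the theorem it reproves, Theorem \ref{THMMain} concerns noise-free data. Matrix powers are avoided in the experiments of \cite{AHKS} because they amplify noise. It would be of interest to bound the entries of $\abs(G)^2$ within a cluster from below under a quantitative form of genericity, since this would indicate how much noise a single squaring can tolerate.

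\end{document}
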